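# Worst-case Cost of Curved Tuning Schedules for the Huberized Multiclass Support Vector Machine

Claude

*Autonomous unpublished manuscript*

**Abstract** The path algorithm for the huberized multiclass support vector machine ties the ridge parameter to the lasso parameter by a curve. This paper asks whether such a curve can have many more events (changes of the active sets) than every straight path for the same data. We fix the number of classes, a Huber width $0<\delta<1$, and a positive compact range for the ridge parameter. Every non-affine $C^2$ schedule then has at least $2^N-1$ events on some unnormalized training set with $O(N)$ samples and genes. On the same set, every straight path has $O(N^3)$ events, and every path with fixed ridge parameter has $O(N)$. For the logarithmic schedule of Li and Jia, minimizing the validation error is NP-hard even on such training sets. In contrast, for any training set, a random shift of size $\sigma$ makes the expected number of events on a bounded interval $O(\sigma^{-1/2})$ times that of the worst straight path. The exponent is optimal for every non-affine analytic schedule.

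**Key words** Elastic net, path complexity, solution path, support vector machine (SVM), tuning schedule

Solution path algorithms tune a support vector machine (SVM) by following the optimal coefficients from one event to the next[1−2]. The elastic net machines used for gene selection have two tuning parameters. One may fix the ridge parameter $\lambda_2$ and vary the lasso parameter $\lambda_1$[3]. More general lines in a two-parameter plane have been used for cost-sensitive SVMs[4]. For their huberized multiclass SVM (HMSVM), Li and Jia[5] instead move both parameters according to the curved schedule

$$\lambda_2=g_0(\lambda_1)=\beta-\frac{\beta-\alpha}{\ln(\mathrm e+\lambda_1)}\tag{1}$$

and present this as computationally cheap. This raises a question: if all straight paths of a data set are short, must the curved path be short too?

The known worst-case results do not answer it. Gärtner, Jaggi and Maria[6] and Mairal and Yu[7] constructed exponentially long paths for the SVM and the lasso. Sharma[8] used the latter construction to prove that tuning the lasso on a validation set is NP-complete. In these examples, however, an ordinary one-parameter path is already long. The polynomial smoothed bounds for the lasso[8−9] require perturbing the data. Chazelle, Edelsbrunner and Guibas[10] showed that a convex subdivision of the plane can have exponentially more cells than any line meets, but they did not derive their subdivisions from a small optimization problem. We know of no earlier separation between curved and straight regularization paths. There are two difficulties:

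1) A training set of linear size must create exponentially many cells along the curve. These cells must lie so close to it that even tangent lines meet only linearly many.

2) The optimality conditions couple the genes in both directions, and they must be controlled for all $0\le\lambda_1<\infty$.

We first construct training sets on which the HMSVM iterates a tent map, with the number of effective iterations determined by the distance to the schedule. Second, we deduce the exponential gap for every non-affine $C^2$ schedule. Third, we determine how much of the gap survives a random shift. Finally, we prove that tuning along (1) is NP-hard even when all straight paths are short.

Several ingredients are borrowed. Iterated tent maps are a standard source of exponentially many pieces[11], and rectifiers can be written as quadratic programs[12]. Widely separated scales are used in [7], and validation samples are used to read bits from a path in [8]. Our averaging argument follows the idea of Crofton's formula[13].

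## 1 Problem statement

Fix $K\ge2$, $0<\delta<1$ and $0<\alpha<\beta$, and let $(\lambda_1,\lambda_2)$ range over the strip $\Omega=[0,\infty)\times[\alpha,\beta]$. Write $u_+=\max\{u,0\}$. The huberized hinge $H$ is defined by $H(0)=0$ and $H'(u)=\min\{1,u_+/\delta\}$. Consider training pairs $(\boldsymbol x_i,y_i)\in\mathbb R^p\times\{1,\dots,K\}$, $i=1,\dots,n$, in which every class occurs. With $f_k(\boldsymbol x)=b_k+\boldsymbol w_k^{\mathrm T}\boldsymbol x$, the HMSVM minimizes

$$\frac1n\sum_{i=1}^n\sum_{k\ne y_i}H(1+f_k(\boldsymbol x_i))+\lambda_2\sum_{k,j}w_{kj}^2+\lambda_1\sum_{k,j}|w_{kj}|\tag{2}$$

subject to $\sum_kb_k=0$ and $\sum_k\boldsymbol w_k=0$.

The optimal $w$ is unique by strict convexity. So are the slopes $\theta_{ik}=H'(1+f_k(\boldsymbol x_i))$, $k\ne y_i$, because each term of (2) is affine on a segment of minimizers. We say that $(i,k)$ lies in region $\mathcal L$, $\mathcal E$ or $\mathcal R$ when $\theta_{ik}=0$, $0<\theta_{ik}<1$ or $\theta_{ik}=1$, respectively. The *pattern* at a point of $\Omega$ consists of these regions and the signs of all $w_{kj}$. An *event* on a curve is a point at which the pattern is not locally constant along that curve.

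A *straight path* is the intersection of a line with $\Omega$. For a given training set, let $S$ be the largest number of events on a straight path. A *schedule* is a $C^2$ function $g:J\to[\alpha,\beta]$ on an interval $J\subset[0,\infty)$, identified with its graph $\lambda_2=g(\lambda_1)$. Our problem is to compare the number of events on $g$ with $S$.

In [5], $\lambda_2$ is frozen between events. We therefore also consider, for $J=[0,\infty)$, the *event-triggered rule*. It starts at a point of the schedule where $w=0$. Given $\lambda_1^l$, it takes $\lambda_1^{l+1}$ to be the largest event below $\lambda_1^l$ on the line $\lambda_2=g(\lambda_1^l)$, and stops if there is none. Events always refer to exact minimizers of (2).

Constants in $O(\cdot)$ depend only on $K,\delta,\alpha,\beta$ and $g$. The genes are not assumed to be normalized.

## 2 Main results

### 2.1 The training sets

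We first remove the classes and the intercept. Given $\boldsymbol z_1,\dots,\boldsymbol z_m\in\mathbb R^q$, divide $p=Kq$ genes into $K$ blocks. For each $i$ and $k$, create a sample with label $k$ that equals $\boldsymbol z_i$ in block $k$ and is zero elsewhere. Thus $n=Km$. Put

$$t=2Km\lambda_1,\qquad s=\gamma\lambda_2,\qquad\gamma=2K^2m$$

**Lemma 1.** Let $\boldsymbol v$ minimize

$$\sum_{i=1}^mH(1-\boldsymbol z_i^{\mathrm T}\boldsymbol v)+t\|\boldsymbol v\|_1+\frac s2\|\boldsymbol v\|_2^2\tag{3}$$

Then (2) is minimized by $\boldsymbol b=0$ and the vectors $\boldsymbol w_k$ that equal $(K-1)\boldsymbol v$ in block $k$ and $-\boldsymbol v$ in every other block.

**Proof.** Permuting classes and blocks simultaneously preserves (2). Averaging a minimizer over these permutations gives an invariant minimizer, which has the stated form by the sum-to-zero constraint. On such points, (2) equals $(K-1)/m$ times (3). □

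Patterns of (2) thus correspond bijectively to patterns of (3), and we work with (3) from now on. Its optimality conditions are

$$\sum_i\theta_iz_{ij}\in t\,\partial|v_j|+sv_j,\qquad\theta_i=H'(1-\boldsymbol z_i^{\mathrm T}\boldsymbol v)\tag{4}$$

Comparison with $\boldsymbol v=0$ gives $s\|\boldsymbol v\|_2^2\le2m$. Hence $s|v_j|\le s_*:=2Km\sqrt\beta$.

Let $g$ be a non-affine schedule. There is an interior point of $J$ where $g'g''\ne0$; let $\mu$ be the value of $g$ there. The local inverse $G$ of $g$ satisfies

$$|G'|\ge\kappa,\qquad|G''|\ge\kappa,\qquad G>2\lambda_*$$

on a fixed compact neighborhood of $\mu$, for some constants $\kappa,\lambda_*>0$.

Let $N\ge4$ and $\eta=10^{-3}4^{-N}$. We choose $\rho>0$ so small that $I=[\mu-4\rho,\mu+4\rho]$ lies in this neighborhood, together with a polynomial $P$ of degree less than $D$, such that

$$\frac{2\beta}{\rho}-\frac{2\lambda_*}{\rho^2}\le-5,\qquad P\ge2\lambda_*\ \text{on }\mathbb R,\qquad|P-G|\le\eta\rho^2\ \text{on }I\tag{5}$$

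In particular, $\rho^2<\lambda_*$. To obtain (5), take $P=2\lambda_*+R^2$, where $R$ is a Taylor polynomial of $\sqrt{G-2\lambda_*}$ at $\mu$. There are two useful choices.

**Choice A.** Let $R$ have degree at most two and $D=5$. The error on $I$ is $o(\rho^2)$, so (5) holds for a small $\rho$ depending on $N$.

**Choice B.** If $g$ is analytic, fix a small $\rho$ independent of $N$. The Taylor series converges geometrically on $I$, so (5) holds with $D=O(N)$.

The construction has $m=2N+5D+8$ samples and $q=2N+2D+4$ genes, of four kinds. A sample is *private* to a gene if all its other entries are zero.

**Marker.** This gene has one private sample, with entry $2KmG(\mu)$, and occurs in no other sample. Since $H'(1)=1$, its coefficient is non-zero exactly when $\lambda_1<G(\mu)$.

**Reference.** This gene has coefficient $v_0$ and two private samples, with entries $M_0$ and $-M_0/2$. Put $c=M_0v_0/(1-\delta/2)$. This quantity will play the role of the constant $1$.

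**Sensors.** For $r=0,\dots,D$, let $a_r=6^ra_0$ and $d_r=a_r^2/\delta$. The $r$-th pair of sensors has coefficients $v_{r\nu}$, $\nu=1,2$. Gene $(r,\nu)$ has $\nu^2$ private samples, each with entry $a_r/\nu$. Define the *nominal values*

$$\bar c=1,\qquad\bar v_{r\nu}=\frac{\nu a_r/\delta-t}{s+d_r}$$

A bar on a linear form denotes its value at these numbers. The forms $U_r=\delta(v_{r2}-v_{r1})/a_r$ and $V_r=v_{r2}-2v_{r1}$ satisfy $\bar U_r=1/(s+d_r)$ and $\bar V_r=t/(s+d_r)$. With $A=(\gamma\mu+d_0)/(\gamma\rho)$, put

$$\xi=A\big((\gamma\mu+d_0)U_0-c\big),\qquad\text{so that}\qquad\bar\xi=\frac{\mu-\lambda_2}{\rho}\cdot\frac{\gamma\mu+d_0}{s+d_0}$$

Since $\deg P<D$, partial fractions give a linear combination $\zeta$ of $U_r,V_r$, $1\le r\le D$, with

$$\bar\zeta=\omega\,\frac{\lambda_1-P(\lambda_2)}{\rho^2},\qquad\omega=\prod_{r=1}^D\frac{d_r}{s+d_r}\tag{6}$$

Thus $\xi$ measures position along the schedule and $\zeta$ measures deviation from it. Choose $a_0>2(s_*+1)$ so large that the following hold on $\Omega$:

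$$A\ge4,\qquad\omega\ge\frac12,\qquad\Big|\bar\xi-\frac{\mu-\lambda_2}\rho\Big|\le\frac\eta2,\qquad t\ge\frac{a_0}2\ \Rightarrow\ \lambda_1\ge\max_{[\alpha,\beta]}P+40\rho^2\tag{7}$$

**Switches.** Put $t_*=2Km\lambda_*$, $t^*=3a_D$ and $Q=32(1+s_*/t_*)$. For $i=1,\dots,2N$, switch $i$ consists of one gene, with coefficient $v_i$, and one sample $\boldsymbol z_i$. Let $M_i=M_1Q^{i-1}$ and $h_i=M_iv_i$. Define the linear forms

$$\begin{aligned}u_1&=\xi+4\zeta,&u_{j+1}&=-4c+2h_{2j-1}-4h_{2j}+4^{j+1}\zeta&&(1\le j<N)\\\pi_{2j-1}&=u_j+3c,&\pi_{2j}&=u_j&&(1\le j\le N)\end{aligned}\tag{8}$$

and define the sample by the identity

$$\boldsymbol z_i^{\mathrm T}\boldsymbol v=c+h_i-\pi_i$$

A switch is *on* if $h_i>0$ and its sample lies in $\mathcal E$. It is *off* if $h_i=0$ and its sample lies in $\mathcal L$. Switches $2j-1$ and $2j$ form *level* $j$. The *state* of a collection of genes and samples is the restriction of the pattern to it.

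### 2.2 The optimal coefficients

We now show that each switch computes the positive part of its input $\pi_i$, up to a small error.

**Lemma 2.** If $M_1$ and then $M_0$ are chosen large enough, the minimizer of (3) has the following properties on $\Omega$.

1) The marker, reference and sensors, with their private samples, take $O(D)$ joint states.

2) If $t_*\le t\le t^*$, then $|c-1|\le\eta/16$ and $|h_i-(\pi_i)_+|\le\eta/16$. Switch $i$ is on if $\pi_i>\eta/16$ and off if $\pi_i<-\eta/16$. Moreover,

$$\begin{cases}|\xi-(\mu-\lambda_2)/\rho|\le\eta,\ \ |\zeta-\bar\zeta|\le\eta,&\text{if }t\le a_0/2\\\zeta\ge10,&\text{if }a_0/2<t<3a_0\\\xi\le-3,&\text{if }t\ge3a_0\end{cases}\tag{9}$$

3) If $t\notin[t_*,t^*]$, then $c\ge0$, all $h_i=0$ and all $u_j\le0$. Only $O(N+D)$ patterns occur at such points.

**Proof.** Let $B\ge1$ bound the absolute coefficients of $\xi,\zeta,\pi_i$ as forms in $c$, $v_{r\nu}$ and $h_i$. This bound does not depend on $M_0$ or $M_1$. Put $\epsilon=2(t^*+s_*)/M_1$ and take $M_0\ge M_1$. Below, "small" means at most $O(m^2B^2\epsilon)$ in absolute value, a quantity that we can decrease at will by increasing $M_1$.

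Suppose first that $t_*\le t\le t^*$. For switch $i$, condition (4) reads

$$\theta_i-F_i\in\frac{t\,\partial|v_i|+sv_i}{M_i},\qquad F_i=\sum_{i'=i+1}^{2N}\theta_{i'}\frac{\partial\pi_{i'}}{\partial h_i}\tag{10}$$

By (8), the absolute values of the derivatives in $F_i$ sum to at most $8$. Backward induction on $i$ gives

$$\theta_i\le\frac{2(t+s_*)}{M_i}\le\epsilon<1,\qquad|F_i|\le\frac{16(t+s_*)}{QM_i}\le\frac t{2M_i}$$

If $v_i<0$, then (10) gives $\theta_i<0$, which is impossible. If $v_i>0$, it gives $0<\theta_i<1$, so $1-c+\pi_i-h_i=\delta\theta_i$. If $v_i=0$, then $1-c+\pi_i\le\delta\theta_i$. In all cases,

$$h_i=(\pi_i+1-c-\delta\theta_i)_+\tag{11}$$

For the reference, consider the non-increasing function $\varphi(y)=H'(1-y)-\frac12H'(1+y/2)$. Condition (4) bounds $|\varphi(M_0v_0)|$ by $(t+s_*)/M_0$ plus a small contribution from the switch samples. On $[1-\delta,1]$ we have $\varphi(y)=(1-\delta/2-y)/\delta$, which runs from $1/2$ to $-1/2$. Hence

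$$|\varphi(M_0v_0)|<\frac12\quad\Rightarrow\quad|c-1|=\frac{\delta\,|\varphi(M_0v_0)|}{1-\delta/2}\tag{12}$$

So $c-1$ is small, and we may assume $|c-1|+\delta\theta_i\le\eta/16$. The assertions about switches now follow from (11).

For a sensor $v=v_{r\nu}$, condition (4) reads

$$\nu a_r\theta+F\in t\,\partial|v|+sv,\qquad\theta=H'(1-a_rv/\nu)\tag{13}$$

where the contribution $F$ of the switch samples is small. We may assume $|F|<\min\{1,t_*\}$.

Let $t\le a_r/2$. If $v\le0$, then $\theta=1$ and the left side of (13) exceeds $t$, a contradiction. So $v>0$ and $\nu a_r\theta=t+sv-F\in(0,a_r)$. The private samples therefore lie in $\mathcal E$, and solving (13) gives $v=\bar v_{r\nu}+F/(s+d_r)$.

Let $t\ge3a_r$. The left side of (13) is then less than $t$ in absolute value. So $v=0$ and the private samples lie in $\mathcal R$.

Since $3a_0=a_1/2$, these two conclusions, together with (6) and (7), prove (9). In its last case, $\xi=-Ac$.

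For 3), choose $M_0$ so that $t^{**}=M_0/4-s_*$ exceeds $t^*$ and the 1-norm of every non-reference column of $(z_{ij})$. Those columns do not depend on $M_0$.

Suppose $t<t_*$ or $t^*<t\le t^{**}$. Form a candidate by setting the switch coefficients to zero and optimizing every other gene with its private samples alone. The analysis of (12) and (13) applies to this candidate with no contribution from the switches.

If $t<t_*$, the sensors equal their nominal values and $c-1$ is small. Thus $\xi\le2\beta/\rho$ and $\zeta\le-\lambda_*/(2\rho^2)$, and (5) gives $u_1\le-5\le-4c$. If $t^*<t\le t^{**}$, the sensors vanish, so $\zeta=0$ and $u_1=-Ac$. Here (12), with $|\varphi|\le1/4$, gives $c>1/2$.

In both cases $c>1/2$ and all $u_j\le-4c$. Every switch sample then satisfies $1-\boldsymbol z_i^{\mathrm T}\boldsymbol v\le1-2c<0$. The candidate therefore satisfies (4), and all switches are off.

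Finally, let $t>t^{**}$. By (4), only the reference coefficient can be non-zero. Its column has positive sum, so $c\ge0$ and $u_j\le-4c\le0$. Each $1-\boldsymbol z_i^{\mathrm T}\boldsymbol v$ is affine in the single number $c$, so there are $O(m)$ patterns in this range.

In every range, the state of sensor pair $r$ is fixed for $t\le a_r/2$ and fixed for $t\ge3a_r$. The intervals $(a_r/2,3a_r)$ are disjoint. Each pair has $O(1)$ possible states, as do the marker and the reference. This proves 1) and the count in 3). □

Define the tent map with a floor,

$$T(u)=-4+2(u+3)_+-4u_+=\begin{cases}2-2|u|,&u\ge-3\\-4,&u\le-3\end{cases}$$

It is 2-Lipschitz and maps $[-2,2]$ onto itself. For $t_*\le t\le t^*$, Lemma 2 and (8) give

$$u_1=\xi+4\zeta,\qquad|u_{j+1}-T(u_j)-4^{j+1}\zeta|\le\eta\tag{14}$$

If $u_j$ is farther than $\eta$ from both $-3$ and $0$, its position relative to these two points determines the state of level $j$.

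**Lemma 3.** Let $t_*\le t\le t^*$.

1) Fix $\xi^*\in\mathbb R$ and $1\le l\le N$. At all points with $|\xi-\xi^*|\le2^{-l}/100$ and $|\zeta|\le4^{-l}/100$,

$$|u_j-T^{j-1}(\xi^*)|+\eta<2^{j-l}/32,\qquad j=1,\dots,l\tag{15}$$

and levels $1,\dots,l$ take $O(1)$ joint states over these points.

2) If $j\ge3$ and $4^j|\zeta|\ge40$, both switches of level $j$ are on when $\zeta>0$, and both are off when $\zeta<0$.

**Proof.** Iterating (14) bounds the left side of (15) by

$$2^{j-1}|\xi-\xi^*|+2\cdot4^j|\zeta|+2^{j-1}\eta\le2^{j-l}\Big(\frac1{200}+\frac1{50}+\frac1{4000}\Big)$$

which proves (15). The state of level $j$ is therefore determined by $\xi^*$ unless $T^{j-1}(\xi^*)$ is within $2^{j-l}/32$ of $-3$ or $0$.

The forward orbits of $-3$ and $0$ lie in $\{-4,-2,2\}$. After an exceptional level, the Lipschitz bound keeps the iterates within $1/32$ of this set up to level $l$. Hence at most one level is exceptional, which proves 1).

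For 2), use $-4-2u_+\le T(u)\le2$. If $\zeta<0$, then $u_j\le2+\eta-40$. If $\zeta>0$, then $u_{j-1}\le2+\eta+4^{j-1}\zeta$, and so $u_j\ge-8-3\eta+4^j\zeta/2>11$. □

### 2.3 The exponential gap

The number of possible states doubles with each level, while the neighborhood of the schedule in which that level is effective becomes four times thinner. Curvature makes these two rates cancel on a line.

**Lemma 4.** Every straight path meets $O(ND)$ patterns and has $O(ND(N+D)^2)$ events. A path with fixed $\lambda_2$ has $O(ND)$ events.

**Proof.** For the pattern count, Lemma 2 shows that it suffices to bound by $O(N)$ the number of joint switch states on the part of the line with $t_*\le t\le t^*$. Define the *depth* of a point as the largest $l\in\{1,\dots,N\}$ with $|\zeta|\le4^{-l}/100$, or $0$ if there is none. We show that each depth $l$ contributes $O(1)$ states.

For $l+7\le j\le N$, we have $4^j|\zeta|>4^6/100>40$. By Lemma 3, these levels are determined by the sign of $\zeta$. Levels $l+1,\dots,l+6$ have $O(1)$ joint states. It remains to count the states of levels $1,\dots,l$ when $l\ge1$.

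If $|\xi|\ge3$, then $T^{j-1}(\xi)\le-4$ for $j\ge2$. By (15) with $\xi^*=\xi$, all switches of levels $2,\dots,l$ are off. This gives $O(1)$ states.

If $|\xi|<3$, only the first case of (9) is possible. Then $\lambda_2\in I$, and (5)–(7) give

$$|\lambda_1-G(\lambda_2)|\le(2|\zeta|+3\eta)\rho^2\le4^{-l}\rho^2\tag{16}$$

On a non-horizontal line, $\Phi=\lambda_1-G(\lambda_2)$ is a convex or concave function of $\lambda_2\in I$ with $|\Phi''|\ge\kappa$. The set where $|\Phi|\le4^{-l}\rho^2$ thus consists of at most two intervals. If one has length $\ell$, the second difference of $\Phi$ at its endpoints and midpoint gives $\kappa\ell^2/4\le4\cdot4^{-l}\rho^2$. So $\ell\le4\rho\,2^{-l}/\sqrt\kappa$. On a horizontal line, $\lambda_2$ is constant.

In either case, (9) places $\xi$ in a union of $O(1)$ intervals of length $2^{-l}/100$. By Lemma 3, each contributes $O(1)$ states. This proves the pattern count.

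To count events, fix a pattern with active genes $\mathcal A$ and sign vector $\boldsymbol\varsigma$, and write $Z=(z_{ij})$. Condition (4) gives

$$\boldsymbol v_{\mathcal A}=\big(\delta^{-1}Z_{\mathcal{EA}}^{\mathrm T}Z_{\mathcal{EA}}+s\,\mathrm{Id}\big)^{-1}\big(\delta^{-1}Z_{\mathcal{EA}}^{\mathrm T}\mathbf 1+Z_{\mathcal{RA}}^{\mathrm T}\mathbf 1-t\boldsymbol\varsigma\big)$$

The pattern occurs exactly when this vector has the prescribed signs, puts the samples in the prescribed regions, and satisfies (4) for the inactive genes. These are at most $2(m+q)$ inequalities. After multiplication by the positive determinant, they have degree at most $q+1$ in $(t,s)$.

On a line, the set where the pattern occurs therefore has at most $2(m+q)(q+1)$ boundary points. When $s$ is fixed, the inequalities are affine in $t$, so this set is an interval. Every event is a boundary point of such a set, and both bounds follow. □

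Define the *tube* by $|\lambda_2-\mu|\le2\rho$ and $|\lambda_1-G(\lambda_2)|\le\eta\rho^2$. In the tube, $|\lambda_1-P(\lambda_2)|\le2\eta\rho^2$, so (5) and (7) give $t_*\le t\le a_0/2$. By (9),

$$|\xi-(\mu-\lambda_2)/\rho|\le\eta,\qquad|\zeta|\le3\eta<4^{-N}/100\tag{17}$$

**Lemma 5.** Consider a continuous arc in the tube parametrized by $\lambda_2\in[\mu-2\rho,\mu+2\rho]$. Every sign sequence in $\{-1,1\}^N$ is taken by $(u_1,\dots,u_N)$ on an open subarc, with all $|u_j|\ge2^{-N}$. The arc meets at least $2^N$ patterns and has at least $2^N-1$ events.

**Proof.** Given signs $\varsigma_1,\dots,\varsigma_N$, put $\xi_{N+1}=0$ and $\xi_j=\varsigma_j(1-\xi_{j+1}/2)$. By backward induction, $\xi_j\in(-2,2)$ is a non-zero integer multiple of $2^{j-N}$ with sign $\varsigma_j$, and $T(\xi_j)=\xi_{j+1}$.

For $\lambda_2$ near $\mu-\rho\xi_1$, (17) allows us to apply (15) with $l=N$ and $\xi^*=\xi_1$. Thus $u_j$ has sign $\varsigma_j$ and $|u_j|\ge2^{-N}$. Switch $2j$ is on or off according to this sign.

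Choose one point in each of the $2^N$ subarcs. An event lies strictly between any two consecutive chosen points. □

**Theorem 1.** Let $g$ be a non-affine schedule. For every sufficiently large $N$, there is a training set with $n=K(2N+33)$ samples and $p=K(2N+14)$ genes such that:

1) The schedule meets at least $2^N$ patterns and has at least $2^N-1$ events.

2) Every straight path in $\Omega$ meets $O(N)$ patterns, and $S=O(N^3)$. Every path with fixed $\lambda_2\in[\alpha,\beta]$ has $O(N)$ events.

3) If $J=[0,\infty)$, the event-triggered rule takes at least $2^N$ steps, possibly infinitely many.

**Proof.** Use Choice A. Lemmas 5 and 4 give 1) and 2).

For 3), the marker shows that the rule starts at some $\lambda_1\ge G(\mu)$, and that every horizontal path has an event at $G(\mu)$. Unless the rule takes infinitely many steps, one iterate therefore equals $G(\mu)$.

Consider any iterate $\lambda_1=G(\lambda_2)$ with $|\lambda_2-\mu|\le2\rho$. Apply (15) and (17) with $\xi^*=(\mu-\lambda_2)/\rho\in[-2,2]$. They give $u_N>-2-1/32$ at this point and just to its left, so switch $2N-1$ is on there.

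Now decrease $\lambda_1$ by $100\cdot4^{-N}\rho^2$ with $\lambda_2$ fixed. We still have $t\ge t_*$, and (6) and (9) give $\zeta\le-40\cdot4^{-N}$. By Lemma 3, the same switch is off. Hence a next step exists and has length at most $100\cdot4^{-N}\rho^2$.

The part of $G([\mu-2\rho,\mu+2\rho])$ below $G(\mu)$ has length at least $2\kappa\rho$. Crossing it takes at least $\kappa4^N/(50\rho)$ steps, which exceeds $2^N$ for large $N$. □

An affine schedule has at most $S$ events. Theorem 1 thus gives a dichotomy: the number of events on a schedule is bounded by a polynomial in $n,p,S$ for all training sets if and only if the schedule is affine. There are at most $3^{K(n+p)}$ patterns altogether, so the pattern count in 1) is optimal up to a constant factor in the exponent.

### 2.4 Randomly shifted schedules

The cells constructed above are extremely thin. We next show that this is unavoidable: moving the schedule slightly at random removes the exponential gap, without any change to the data.

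**Theorem 2.** Let $g:[0,L]\to[\alpha,\beta)$ be a schedule with $|g''|\le\Gamma$, and let $0<\sigma\le\beta-\max g$. Let $E(\tau)$ be the number of events on $g+\tau$ with $0<\lambda_1<L$.

1) For every training set,

$$\frac1\sigma\int_0^\sigma E(\tau)\,\mathrm d\tau\le2S\left(1+L\sqrt{\Gamma/\sigma}\right)\tag{18}$$

2) If $g$ is analytic and non-affine, there is a constant $C>0$ with the following property. For every sufficiently small $\sigma$, some training set with $O(\ln(1/\sigma))$ samples and genes has $S=O(\ln^4(1/\sigma))$ and $E(\tau)\ge C\sigma^{-1/2}$ for all $\tau\in[0,\sigma]$.

**Proof.** The optimality conditions of (2) are semialgebraic. By the Tarski–Seidenberg theorem, so is the set of points having any given pattern. Let $\Sigma$ be the set of interior points of $\Omega$ where the pattern is not locally constant. By cell decomposition[14], $\Sigma$ is a finite union of points and disjoint smooth arcs. Near each point of an arc, the pattern is constant on the arc and on each of its two sides.

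These three patterns are not all equal. Thus every transversal crossing of an arc by a line is an event on that line. Let $\psi$ be a non-constant affine function. By Sard's theorem, almost every level line of $\psi$ meets $\Sigma$ in at most $S$ points. The one-dimensional area formula gives

$$\int_{\Sigma\cap W}|\mathrm d\psi|\le S\Big(\sup_W\psi-\inf_W\psi\Big)\tag{19}$$

for every non-empty bounded Borel set $W$.

Divide $(0,L)$ into at most $1+L\sqrt{\Gamma/\sigma}$ intervals of a common length $\ell$ with $\Gamma\ell^2\le\sigma$. Put $\chi=\lambda_2-g(\lambda_1)$, and let $W$ be the region over one interval where $0<\chi<\sigma$. Define $\psi$ like $\chi$, with $g$ replaced by its tangent at the midpoint of that interval. On $W$,

$$|\psi-\chi|\le\frac{\Gamma\ell^2}8,\qquad|\mathrm d\chi|\le|\mathrm d\psi|+\frac{\Gamma\ell}2|\mathrm d\lambda_1|$$

Applying (19) to $\psi$ and to $\lambda_1$ gives

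$$\int_0^\sigma\#\big(\Sigma\cap W\cap\{\chi=\tau\}\big)\,\mathrm d\tau=\int_{\Sigma\cap W}|\mathrm d\chi|\le S\Big(\sigma+\frac{\Gamma\ell^2}4+\frac{\Gamma\ell^2}2\Big)\le2S\sigma$$

For $0<\tau<\sigma$, every event counted by $E(\tau)$ lies in $\Sigma$. Summing over the intervals proves (18).

For 2), use Choice B, in which $\rho$ is fixed. Let $N$ be the largest integer with $\sigma\max_I|G'|\le10^{-3}4^{-N}\rho^2$. For small $\sigma$, we have $N\ge4$ and $\sigma\le2\rho$. The graph of $g+\tau$ contains the arc $\lambda_1=G(\lambda_2-\tau)$, $|\lambda_2-\mu|\le2\rho$, which lies in the tube. Lemma 5 gives $E(\tau)\ge2^N-1\ge C\sigma^{-1/2}$. Lemma 4 with $D=O(N)$ gives $S=O(N^4)$. □

The factor $\sigma^{-1/2}$ in (18) is therefore optimal up to logarithms.

## 3 Tuning along the logarithmic schedule

The schedule (1) is analytic and strictly concave, with $|g_0''|\le3(\beta-\alpha)/\mathrm e^2$, so both theorems apply to it. For the values $\alpha=0.5$, $\beta=10$ and $\delta=0.05$ used on the leukemia data in [5], we may take $\Gamma=4$ in (18).

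One might hope to find the best point of (1) without visiting all its events. We show that this is hard as well. The *validation error* is the fraction of validation samples whose own class is not the unique maximizer of $f_k$. If the optimal intercept is not unique, we use the one of least norm.

**Theorem 3.** Fix $K\ge2$, rational $\delta,\alpha,\beta$ as in Section 1, and $0<\varepsilon<1/8$. Given rational training and validation sets, it is NP-hard to distinguish between the following cases:

1) The validation error is zero at some point of the schedule (1).

2) The validation error is at least $1/8-\varepsilon$ at every point of $\Omega$.

This remains true for training sets with $S=O(n^3)$ and with $O(n)$ events on every path with fixed $\lambda_2\in[\alpha,\beta]$.

**Proof.** Håstad[15] proved that it is NP-hard to distinguish satisfiable formulas with three literals per clause from those in which no assignment satisfies more than a fraction $7/8+\varepsilon$ of the clauses. Given such a formula in $N\ge4$ variables, use the training set of Choice A. The marker plays no role here, so we replace its entry by $1$. Lemma 4 gives the stated bounds on straight paths.

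This set can be built in polynomial time. Here $G(\lambda_2)=\exp\big((\beta-\alpha)/(\beta-\lambda_2)\big)-\mathrm e$, and we may take $\mu=(\alpha+\beta)/2$ and $\lambda_*=1$. The Taylor error is $O(\rho^3)$. Hence (5) holds with $\rho$ a small fixed rational multiple of $\eta$ and with the coefficients of $R$ rounded to $O(N)$ bits.

Condition (7) then holds for an integer $a_0=2^{O(N)}$. The partial fraction coefficients have $O(N)$ bits, and $B=2^{O(N)}$. The bounds in the proof of Lemma 2 allow integers $M_1=2^{O(N)}$ and $M_0=2^{O(N)}$. We round the constant $Q$ up to an integer, which preserves that proof.

Associate the form $h_{2j}$ with the $j$-th variable, and the form $h_{2j}-u_j$ with its negation. For each clause, define a vector $\boldsymbol z$ by

$$\boldsymbol z^{\mathrm T}\boldsymbol v=(\text{sum of the forms of its three literals})-2^{-N-1}c$$

Create $K$ validation samples from $\boldsymbol z$ as in Subsection 2.1. By Lemma 1, they are classified correctly exactly when $\boldsymbol z^{\mathrm T}\boldsymbol v>0$.

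At any point of $\Omega$, declare variable $j$ true exactly when $u_j>0$. If $t_*\le t\le t^*$, the two literal forms are within $\eta/16$ of $(u_j)_+$ and $(-u_j)_+$. A false clause then has $\boldsymbol z^{\mathrm T}\boldsymbol v\le3\eta/16-2^{-N-1}c<0$.

For other $t$, Lemma 2 makes every variable false. A false clause then contains only positive literals, and $\boldsymbol z^{\mathrm T}\boldsymbol v=-2^{-N-1}c\le0$. So, at every point, the validation error is at least the fraction of clauses violated by some assignment. Formulas of the second kind therefore give case 2).

If the formula is satisfiable, Lemma 5 provides a point of (1) at which the signs of the $u_j$ encode a satisfying assignment and all $|u_j|\ge2^{-N}$. Every clause then has

$$\boldsymbol z^{\mathrm T}\boldsymbol v\ge2^{-N}-\frac{3\eta}{16}-2^{-N-1}(1+\eta)>0$$

which gives case 1). □

The lasso reduction in [8] uses an exponentially long one-parameter path. Theorem 3 shows that, with two parameters, tuning stays hard even when every straight path in the strip has polynomially many events.

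## 4 Conclusions

Curved and straight solution paths of the HMSVM have been compared on the same data, for $0<\delta<1$ and a ridge parameter in a positive compact interval. Every non-affine $C^2$ schedule can have exponentially more events than all straight paths. Tuning along the logarithmic schedule is NP-hard even when those paths are short. On a bounded interval, a random shift of size $\sigma$ reduces the expected ratio to $O(\sigma^{-1/2})$, and this exponent is optimal for non-affine analytic schedules.

The lower bounds use adversarial genes of widely different scales and make no claim about typical microarray data. Whether the same gap occurs for normalized genes is left open.
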